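# Sparse Total Least Squares: Nearly Sharp Conditions for Agreement with Sparse Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse solution of a perturbed linear system can be sought in the least squares (LS) or the total least squares (TLS) sense. We study when the two solutions with $s$ nonzero elements have the same support, for matrices with $n>s$ columns, any $2s$ or fewer of which are independent. For $n\ge 2s$, we prove that a support is the unique optimum of both problems if its LS residual norm is below
$$\frac{\mu\sqrt{1-\delta_s^{\min}}}{(1+\cos\theta_s)\sqrt{1+\cot^2(\theta_s/2)/s}}.$$
Here $\mu$ is the smallest magnitude of its LS coefficients, $\delta_s^{\min}$ is the lower restricted isometry constant and $\theta_s$ is the minimum nonzero principal angle between spans of $s$ columns. This exceeds the bound of Dumitrescu by a factor of order at least $\min\{\sqrt s,1/\theta_s\}$, and also removes its penalty for large right hand sides. For every $s\ge2$ and every prescribed lower bound on the angle, our bound fails when multiplied by $1+3/(2\sqrt s)$. Two further conditions hold for all $n>s$. One needs no angle and has the best possible constant for $s\ge2$. The other contains Dumitrescu's theorem in all cases.

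**Keywords:** Total least squares, sparse solutions, restricted isometry property, principal angles

**AMS classification:** 15A06, 65F20

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and suppose that we want an approximate solution of $Ax=b$ with $s$ nonzero elements. The least squares (LS) model attributes all errors to $b$, while the total least squares (TLS) model allows errors in $A$ as well. Algorithms for sparse TLS were given in [1], [2] and [3], and the effect of matrix errors on Basis Pursuit was analyzed in [4]. For sparse LS alone, stability results can be found in [5] and a posteriori optimality tests in [6]. The work closest to ours is that of Dumitrescu [2], whose Theorem 4 says that the sparse LS and TLS solutions share their support when the LS residual is small enough. We know of no later improvement of that theorem.

A *support* is a set $\mathcal J$ of $s$ column indices, and $A_{\mathcal J}$ is the corresponding submatrix. The sparse LS problem is to minimize, over all supports,
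$$r_{\mathcal J}=\min_y\|b-Ay\|,\tag{1}$$
and the sparse TLS problem is to minimize
$$t_{\mathcal J}=\sigma_{\min}([A_{\mathcal J}\ b])=\inf_y\frac{\|b-Ay\|}{\sqrt{1+\|y\|^2}}.\tag{2}$$
In both formulas, $y\in\mathbb R^n$ vanishes outside $\mathcal J$. When the optimal supports coincide, sparse TLS reduces to sparse LS followed by one singular value decomposition.

We make two contributions. In Section 2 we enlarge the residual bound of [2] in two independent ways. That bound contains a factor that decays like $1/\|b\|$, which we remove. It is also of the order of the minimum angle $\theta_s$ between subspaces, whereas for $n\ge2s$ we obtain the order $\min\{1,\theta_s\sqrt s\}$. So, for large $s$, a small angle costs only a constant factor until it falls below $1/\sqrt s$.

In Section 3 we show that, for $s\ge2$ and $n\ge2s$, the new bound is within a factor $1+3/(2\sqrt s)$ of the worst-case threshold. If the upper restricted isometry bound and $\|b\|$ are also prescribed, its relative form is optimal up to an absolute constant, provided the prescribed singular value bounds have ratio at least 3.

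## 2. How large can the residual be if the supports are to agree?

### 2.1. Assumptions and definitions

The columns of $A$ are $a_j$. For an index set $\mathcal T$, let $\mathcal S_{\mathcal T}=\operatorname{Im}A_{\mathcal T}$, and let $y_{\mathcal T}$ be the vector $y$ with its elements outside $\mathcal T$ replaced by zero. We write $\langle y\rangle=\sqrt{1+\|y\|^2}$.

Let $\sigma_k$ and $\bar\sigma_k$ be the minimum and maximum of $\|Ay\|$ over unit vectors with at most $k$ nonzeros. In terms of the restricted isometry property (RIP) constants,
$$\sigma_k^2=1-\delta_k^{\min},\qquad \bar\sigma_k^2=1+\delta_k^{\max}.$$
We assume throughout that $n>s$ and, as in [2], that $\sigma_{2s}>0$.

For distinct supports $\mathcal I,\mathcal J$ and $\mathcal K=\mathcal I\cap\mathcal J$, we then have $\mathcal S_{\mathcal I}\cap\mathcal S_{\mathcal J}=\mathcal S_{\mathcal K}$. Following [2], $\theta_s\in(0,\pi/2]$ is the smallest angle between a line in $\mathcal S_{\mathcal I}\cap\mathcal S_{\mathcal K}^\perp$ and a line in $\mathcal S_{\mathcal J}\cap\mathcal S_{\mathcal K}^\perp$, over all such pairs. We put $\tau_s=\tan(\theta_s/2)$.

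If $n\ge2s$, two disjoint sets $\mathcal T,\mathcal T'$ of size at most $s$ can be extended to disjoint supports. Hence, for $u\in\mathcal S_{\mathcal T}$ and $v\in\mathcal S_{\mathcal T'}$,
$$|u^Tv|\le\cos\theta_s\,\|u\|\|v\|,\qquad \tau_s\|u-v\|\le\|u+v\|.\tag{3}$$
The second inequality holds because both $\|u+v\|^2$ and $\|u-v\|^2$ lie between $1-\cos\theta_s$ and $1+\cos\theta_s$ times $\|u\|^2+\|v\|^2$.

We fix a candidate support $\mathcal I$, not assumed optimal. We denote by $x$ the LS solution on $\mathcal I$ and put
$$r=r_{\mathcal I},\qquad \mu=\min_{i\in\mathcal I}|x_i|,\qquad N=\langle x\rangle,\qquad \omega=\sqrt{1+\|b\|^2/\sigma_s^2}.$$
Note that $\mu\sqrt s\le N\le\omega$. In this notation, [2, Th. 4] asserts that the LS and TLS supports coincide if $\mu\ge\beta\|x\|$ for a constant $\beta>0$ and
$$\frac{r}{\|Ax\|}\le\sqrt{\gamma_s}=\beta\,\frac{\sigma_s}{\bar\sigma_s}\cdot\frac{\tau_s}{\omega\sqrt{1+\tau_s^2}}.\tag{4}$$
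We will replace the last fraction with $\psi_s(\theta_s)$, where
$$\psi_s(\theta)=\frac1{1+\cos\theta}\Big(1+\frac1{s\tau^2}\Big)^{-1/2},\qquad\tau=\tan\frac\theta2.\tag{5}$$
This function increases with $\theta$ and satisfies
$$\min\{1,\tau\sqrt s\}/\sqrt8\le\psi_s(\theta)\le\min\{1,\tau\sqrt s\}.\tag{6}$$

We use one classical fact about TLS [7]. If $t_{\mathcal I}<\sigma_{\min}(A_{\mathcal I})$, then $t_{\mathcal I}$ is a simple singular value of $[A_{\mathcal I}\ b]$. Its right singular vector is proportional to $(\hat x,-1)$, where
$$\hat x=(A_{\mathcal I}^TA_{\mathcal I}-t_{\mathcal I}^2I)^{-1}A_{\mathcal I}^Tb\tag{7}$$
is the unique TLS solution on $\mathcal I$.

### 2.2. Technical results

The first lemma is a comparison of the type found in [8, Ch. 6] and [9]. The second is a relative of the Dunkl–Williams inequality [10].

**Lemma 1.** *Let $y$ be the LS solution on $\mathcal J$ and let $0<\sigma\le\sigma_{\min}(A_{\mathcal J})$. Then*
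$$\frac{r_{\mathcal J}^2}{\langle y\rangle^2+r_{\mathcal J}^2/\sigma^2}\le t_{\mathcal J}^2\le\frac{r_{\mathcal J}^2}{\langle y\rangle^2}.$$

*Proof:* The upper bound follows from (2). For the lower one, assume $r_{\mathcal J}>0$ and let $h$ vanish outside $\mathcal J$. Then $\|b-A(y+h)\|^2\ge r_{\mathcal J}^2+\sigma^2\|h\|^2$, while the Cauchy–Schwarz inequality gives
$$\langle y+h\rangle^2\le(\langle y\rangle+\|h\|)^2\le\Big(\frac{\langle y\rangle^2}{r_{\mathcal J}^2}+\frac1{\sigma^2}\Big)(r_{\mathcal J}^2+\sigma^2\|h\|^2).$$
Insert both estimates in (2). ■

**Lemma 2.** *For all $y,z\in\mathbb R^n$ and every index set $\mathcal P$,*
$$\left|\frac{\|y_{\mathcal P}\|}{\langle y\rangle}-\frac{\|z_{\mathcal P}\|}{\langle z\rangle}\right|\le\frac{\|y-z\|}{\max\{\langle y\rangle,\langle z\rangle\}}.$$

*Proof:* Let $\phi$ be the angle between the unit vectors $u=(y,1)/\langle y\rangle$ and $v=(z,1)/\langle z\rangle$. Since $\|u-v\cos\phi\|=\sin\phi$, we have $\|u_{\mathcal P}\|\le\|v_{\mathcal P}\|+\sin\phi$. The distance from $(y,1)$ to the line through $(z,1)$ is $\langle y\rangle\sin\phi$, so $\langle y\rangle\sin\phi\le\|y-z\|$. Both inequalities also hold with $y$ and $z$ interchanged. ■

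The next lemma is responsible for the gain $\sqrt s$. Averaging over subsets was used to compare RIP constants of different orders in [11, Th. 1], and additive relations with restricted orthogonality constants appear in [12]. We combine the subset average with the familiar device of averaging over signs. This brings in the angle and avoids any upper bound on the column norms.

**Lemma 3.** *If $n\ge2s$ and $1\le k\le s$, then*
$$\sigma_s^2\le\sigma_{s+k}^2\Big(1+\frac{k(\tau_s^{-2}-1)}{s+k-1}\Big).$$

*Proof:* Let $h$ vanish outside a set $\mathcal U$ of size $M=s+k$. Put
$$E=\|Ah\|^2,\qquad X=-\sum_{i\ne j}h_ih_ja_i^Ta_j,$$
so that $\sum_jh_j^2\|a_j\|^2=E+X$. Average the inequality $\sigma_s^2\|h_{\mathcal T}\|^2\le\|Ah_{\mathcal T}\|^2$ over all $\mathcal T\subset\mathcal U$ of size $s$, and divide by $s/M$. The result is
$$\sigma_s^2\|h\|^2\le E+X-\frac{s-1}{M-1}X=E+\frac k{M-1}X.$$
It remains to show that $X\le(\tau_s^{-2}-1)E$, for which we may assume $X>0$.

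Choose uniformly a set $\mathcal T\subset\mathcal U$ of size $l=\lfloor M/2\rfloor$. Both $\mathcal T$ and $\mathcal U\setminus\mathcal T$ have size at most $s$. Two given indices are separated with probability $p=2l(M-l)/(M(M-1))\ge1/2$. So the mean of $\|Ah_{\mathcal T}-Ah_{\mathcal U\setminus\mathcal T}\|^2$ is $E+2pX\ge E+X$. By (3), each term of this mean is at most $\tau_s^{-2}E$. ■

We now compare $\mathcal I$ with one competitor, through the LS solution on their union. This avoids the factor $\omega$ in (4).

**Lemma 4.** *Let $\mathcal J\ne\mathcal I$ be a support, $\mathcal P=\mathcal I\setminus\mathcal J$ and $\mathcal Q=\mathcal J\setminus\mathcal I$. Let $0<\sigma\le\sigma_{\min}(A_{\mathcal I\cup\mathcal J})$ and $0<w\le\|x_{\mathcal P}\|$. Let $c\in[0,1]$ satisfy $|u^Tv|\le c\|u\|\|v\|$ for all $u\in\mathcal S_{\mathcal I}$, $v\in\mathcal S_{\mathcal Q}$. If $\lambda=r/\sigma$ satisfies*
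$$\lambda\Big(c+\sqrt{1+(1-c^2)\lambda^2/N^2}\Big)<w,\tag{8}$$
*then $r_{\mathcal J}>r_{\mathcal I}$ and $t_{\mathcal J}>t_{\mathcal I}$.*

*Proof:* Let $z=x+g$ be the LS solution on $\mathcal I\cup\mathcal J$. The vector $Ag$ is the projection of $b-Ax$ on $\mathcal S_{\mathcal I\cup\mathcal J}$. Hence $Ag\perp\mathcal S_{\mathcal I}$, $\|Ag\|\le r$ and $\|g\|\le\lambda$.

We claim that $d=\|g_{\mathcal I}\|$ is at most $c\lambda$. Assume $d>0$. The vectors $-Ag_{\mathcal I}$ and $Ag$ are the legs of a right triangle with hypotenuse $Ag_{\mathcal Q}$. From $\|Ag_{\mathcal I}\|^2=|(Ag_{\mathcal I})^TAg_{\mathcal Q}|$ we get $\|Ag_{\mathcal I}\|\le c\|Ag_{\mathcal Q}\|$. Computing the altitude of the triangle gives
$$\sigma d\le\min_{\xi\in\mathbb R}\|A(g_{\mathcal I}+\xi g_{\mathcal Q})\|=\frac{\|Ag_{\mathcal I}\|\,\|Ag\|}{\|Ag_{\mathcal Q}\|}\le cr,$$
as claimed.

By (8), it follows that
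$$\|z_{\mathcal P}\|\ge w-d\ge w-c\lambda>\lambda.\tag{9}$$
Lemma 2, applied to $x$ and $z_{\mathcal I}$, gives $\|z_{\mathcal P}\|/\langle z_{\mathcal I}\rangle\ge(w-d)/N$. Since $\|g_{\mathcal Q}\|^2\le\lambda^2-d^2$, we obtain
$$\frac{\langle z\rangle^2}{\|z_{\mathcal P}\|^2}=\frac{\langle z_{\mathcal I}\rangle^2+\|g_{\mathcal Q}\|^2}{\|z_{\mathcal P}\|^2}\le\frac{N^2+\lambda^2-d^2}{(w-d)^2}\le\frac{N^2+(1-c^2)\lambda^2}{(w-c\lambda)^2}.\tag{10}$$
The last step holds because the derivative of the third expression with respect to $d$ has the sign of $N^2+\lambda^2-dw$, which is positive for $d<w\le N$.

Now let $y$ vanish outside $\mathcal J$. Then $y_{\mathcal P}=0$ and
$$\|b-Ay\|\ge\|A(z-y)\|\ge\sigma\|z-y\|.$$
With (9), this gives $r_{\mathcal J}\ge\sigma\|z_{\mathcal P}\|>r$. Lemma 2 also gives $\|z-y\|/\langle y\rangle\ge\|z_{\mathcal P}\|/\langle z\rangle$. Using (10), (8) and Lemma 1 in turn,
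$$t_{\mathcal J}\ge\frac{\sigma\|z_{\mathcal P}\|}{\langle z\rangle}\ge\frac{\sigma(w-c\lambda)}{\sqrt{N^2+(1-c^2)\lambda^2}}>\frac rN\ge t_{\mathcal I}.\qquad■$$

### 2.3. Main result

**Theorem 5.** *Assume that $n>s$, $\sigma_{2s}>0$ and that one of the following conditions holds:*

*(a) $n\ge2s$ and $r<\psi_s(\theta_s)\,\sigma_s\mu$;*

*(b) $r<\sigma_{2s}\mu/2$;*

*(c) $r<\tau_s\sigma_s\mu/\kappa$, where $\kappa=\min\{1+\sqrt{2/s},\ \omega/N\}$.*

*Then $\mathcal I$ is the unique optimal support of both the sparse LS and the sparse TLS problems. The TLS solution on $\mathcal I$ exists, is unique and has $s$ nonzero elements.*

*Proof:* Each condition implies $\mu>0$. Fix a support $\mathcal J\ne\mathcal I$ and put $\mathcal P=\mathcal I\setminus\mathcal J$, $k=|\mathcal P|$ and $\tau=\tau_s$. We show that $r_{\mathcal J}>r$ and $t_{\mathcal J}>t_{\mathcal I}$.

(a) We use Lemma 4 with $\sigma=\sigma_{s+k}$, $w=\mu\sqrt k$ and $c=\cos\theta_s$, which is allowed by (3). The hypothesis and Lemma 3 give
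$$\frac{(1+c)^2\lambda^2}{w^2}<\Big(\frac1k+\frac{\tau^{-2}-1}{s+k-1}\Big)\Big(1+\frac1{s\tau^2}\Big)^{-1}.$$
Since $s+k\tau^2\le(1+\tau^2)(s+k-1)$, we have
$$\Big(1+\frac{k\tau^2}s\Big)\Big(\frac1k+\frac{\tau^{-2}-1}{s+k-1}\Big)\le\frac1k+\frac{\tau^2}s+\frac{\tau^{-2}-\tau^2}s\le1+\frac1{s\tau^2}.$$
Together these yield
$$(1+c)\lambda\sqrt{1+k\tau^2/s}<w.\tag{11}$$
In particular $\lambda<w/(1+c)$. As $\tau^2=(1-c)/(1+c)$, it follows that
$$(1-c^2)\lambda^2\le\tau^2w^2\le k\tau^2N^2/s.$$
So (11) implies (8).

(b) Apply Lemma 4 with $\sigma=\sigma_{2s}$, $w=\mu$ and $c=1$. Condition (8) becomes $2\lambda<\mu$.

(c) Dividing $A$ and $b$ by $\sigma_s$, we may assume $\sigma_s=1$. We start from the orthogonal decomposition used in [2]. Let $y$ be the LS solution on $\mathcal J$ and $v$ that on $\mathcal K=\mathcal I\cap\mathcal J$, with $v=0$ if $\mathcal K$ is empty. Put $q=\|A(x-v)\|$. Then $q\ge\|x-v\|\ge\mu$. Since $\kappa\ge1$, we have $r<\tau q\le q$, and therefore
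$$\|A(y-v)\|^2+r_{\mathcal J}^2=\|b-Av\|^2=q^2+r^2\le2q^2.\tag{12}$$
Let $\alpha_1,\alpha_2$ be the angles that $b-Av$ makes with $\mathcal S_{\mathcal I}\cap\mathcal S_{\mathcal K}^\perp$ and $\mathcal S_{\mathcal J}\cap\mathcal S_{\mathcal K}^\perp$. Then $\tan\alpha_1=r/q$, and $\alpha_1+\alpha_2\ge\theta_s$ by the triangle inequality for angles between lines. Hence
$$r_{\mathcal J}\ge\|b-Av\|\sin(\theta_s-\alpha_1)=q\sin\theta_s-r\cos\theta_s\ge\tau q>r,$$
where we used $\sin\theta_s=\tau(1+\cos\theta_s)$.

By Lemma 1, $t_{\mathcal J}\ge\tau q/Z$, where $Z^2=\langle y\rangle^2+r_{\mathcal J}^2$. We bound $Z$ in two ways. First, $\|y\|\le\|Ay\|$ gives $Z\le\omega\le\omega q/\mu$. Second, since $v_{\mathcal P}=0$, Lemma 2 gives $\mu/N\le q/\langle v\rangle$. The triangle inequality and (12) then give
$$Z\le\langle v\rangle+\sqrt{\|y-v\|^2+r_{\mathcal J}^2}\le\frac{qN}\mu+\sqrt2\,q\le\frac{qN}\mu\big(1+\sqrt{2/s}\big).$$
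Thus $Z\le\kappa qN/\mu$, and $t_{\mathcal J}\ge\tau\mu/(\kappa N)>r/N\ge t_{\mathcal I}$.

In all three cases $r<\sigma_s\mu$, so $t_{\mathcal I}\le r/N<\sigma_s$ and (7) gives the unique TLS solution. If it had a zero element on $\mathcal I$, it would be feasible for another support $\mathcal J$, contradicting $t_{\mathcal J}>t_{\mathcal I}$. ■

**Corollary 6.** *If $n\ge2s$ and $\mu\ge\beta\|x\|>0$, the conclusions of Theorem 5 hold whenever*
$$\frac r{\|Ax\|}<\Gamma_s=\beta\,\frac{\sigma_s}{\bar\sigma_s}\,\psi_s(\theta_s).\tag{13}$$

*Proof:* Use $\beta\|Ax\|\le\bar\sigma_s\mu$ and condition (a). ■

### 2.4. Comments and an example

Theorem 5 contains [2, Th. 4] for all $n>s$. Indeed, (4) implies
$$r\le\frac{\tau_s\sigma_s\mu}{\omega\sqrt{1+\tau_s^2}},$$
and the bound in (c) is larger by a factor of at least $N\sqrt{1+\tau_s^2}$.

For $n\ge2s$, the bounds (4) and (13) can be compared directly. By (6),
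$$\frac{\Gamma_s}{\sqrt{\gamma_s}}\ge\frac\omega{\sqrt8}\min\{\sqrt s,\,1/\tau_s\}.\tag{14}$$
The tightness of (4) was measured in [2, eq. (23)] by the ratio $(r/\|b\|)\sqrt{(1+\gamma_s)/\gamma_s}$, on systems whose LS and TLS supports differ. Its behavior in large dimensions was left undecided. For any such system with $n\ge2s$, Corollary 6 and $\Gamma_s\le1$ give $r/\|b\|\ge\Gamma_s/\sqrt2$. The ratio is therefore at least $(\omega/4)\min\{\sqrt s,1/\tau_s\}$. It must diverge if $\omega\to\infty$, or if $s\to\infty$ and $\theta_s\to0$.

The gain does not require badly conditioned submatrices of $s$ columns. Let $n=2s$, let $\mathbf 1$ be the vector of ones, and take
$$A^TA=I-\Big(1-\frac1s\Big)\frac{\mathbf 1\mathbf 1^T}{2s},\qquad x=\mathbf 1_{\mathcal I}.$$
The columns have equal norms, $\bar\sigma_s\le1$, $\sigma_s^2=(1+1/s)/2$ and $\sigma_{2s}^2=1/s$. Also $\tau_s=1/\sqrt s$: Lemma 7 below gives the lower bound, and the sums of the columns in two complementary supports attain it. Condition (4) requires $r\le1/(s\sqrt2)$, and condition (b) allows $r<1/(2\sqrt s)$. Condition (a) allows every $r\le1/4$, whatever the value of $s$.

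The LS half of (b) is the standard stability argument, as in [5]. What (b) adds is that the same constant suffices for TLS. Conditions (a) and (b) are unchanged when $b$ is multiplied by a positive number. They therefore certify the same support for every scaled TLS problem in the sense of [9].

Condition (a) also has an a priori form. Suppose that $b=Ax_0+e$, where $x_0$ has support $\mathcal I$ and smallest nonzero magnitude $\mu_0$, and $e$ collects the errors in both $A$ and $b$. If $e_1$ is the projection of $e$ on $\mathcal S_{\mathcal I}$, then $\mu\ge\mu_0-\|e_1\|/\sigma_s$ and $r^2+\|e_1\|^2=\|e\|^2$. By the Cauchy–Schwarz inequality, (a) holds if $n\ge2s$ and
$$\|e\|<\frac{\psi_s(\theta_s)\,\sigma_s\mu_0}{\sqrt{1+\psi_s(\theta_s)^2}}.$$

## 3. Tightness of the bounds

We say that the LS and TLS problems *disagree* if no support is optimal for both. In this section, $0<\theta\le\pi/2$ and $\tau=\tan(\theta/2)$. The angles in our examples are controlled by the following form of Wielandt's inequality [13, Sec. 7.4].

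**Lemma 7.** *If $A^TA=DGD$, where $D$ is positive diagonal and the eigenvalues of $G$ lie in $[\tau^2,1]$, then $\theta_s\ge\theta$.*

*Proof:* Column scaling preserves the subspaces, so assume $D=I$. Given two supports, project their noncommon columns on the orthogonal complement of the common ones. The resulting Gram matrix is a Schur complement of a principal submatrix of $G$, so its eigenvalues lie in $[\tau^2,1]$.

Let $u,v$ be unit vectors in the two projected spans. The coefficient vectors of $u+v$ and $u-v$ have equal norms, so $\|u-v\|\ge\tau\|u+v\|$. This is equivalent to $u^Tv\le\cos\theta$. ■

**Theorem 8.** *Let $s\ge2$, $\sigma>0$ and $\varepsilon>0$. Let $x\in\mathbb R^n$ be any vector with $s$ nonzeros, with support $\mathcal I$ and smallest nonzero magnitude $\mu$. In each case below there are a nonsingular $A\in\mathbb R^{n\times n}$ and a vector $b$ such that $x$ is the LS solution on $\mathcal I$, the two problems disagree, and:*

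*(a) for $n\ge2s$: $\ \sigma_s=\sigma$, $\ \theta_s\ge\theta$ and $r<\big(1+\frac3{2\sqrt s}\big)\psi_s(\theta)\,\sigma\mu$;*

*(b) for $n>s$: $\ \sigma_{2s}=\sigma$ and $r<(\frac12+\varepsilon)\sigma\mu$;*

*(c) for $n=s+1$: $\ \sigma_s=\sigma$, $\ \theta_s=\theta$ and $r<(1+\varepsilon)\tau\sigma\mu$.*

*If $\theta<\pi/2$ and only $\mu$ is prescribed, rather than all of $x$, we can also arrange that $\mathcal I$ is the unique LS optimum.*

*Proof:* After permuting columns and changing their signs, we may assume that $\mathcal I=\{1,\dots,s\}$ and $x_j\ge x_1=\mu$ on $\mathcal I$. The value $\sigma$ is obtained at the end by scaling $A$ and $b$ together. Put $\mathcal K=\{2,\dots,s\}$ and $\mathcal J=\mathcal K\cup\{s+1\}$.

*The matrix.* For $p\ge q\ge0$ and $\eta>0$, let
$$v=(\sqrt p,\underbrace{-\sqrt q,\dots,-\sqrt q}_{s-1},\sqrt p,0,\dots,0)^T,\qquad D=\operatorname{diag}(1,\eta,\dots,\eta),$$
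and choose $A$ with
$$(A^TA)^{-1}=H=D(I+vv^T)D.$$
Each column with index above $s+1$ is orthogonal to all the others.

If column $j$ is deleted, the inverse Gram matrix is the Schur complement of $H_{jj}$ in $H$. This is $D(I+vv^T/(1+v_j^2))D$ with row and column $j$ removed. As $\eta\to0$, its norm tends to $0$ for $j=1$ and to $1+p/(1+v_j^2)$ otherwise. Every support omits some $j\le s+1$, and $\|H\|\to1+p$. Hence, as $\eta\to0$,
$$\liminf\sigma_s^2\ge\frac{1+q}{1+p+q},\qquad\liminf\sigma_{2s}^2\ge\frac1{1+p},\qquad\sigma_{\min}(A_{\mathcal J})\to\infty.\tag{15}$$

*The LS problem.* Let $f_j$ be the columns of $A^{-T}$, so that $f_i^Ta_j=\delta_{ij}$ and $f_i^Tf_j=H_{ij}$. For $r>0$, take
$$b=Ax-r\,f_{s+1}/\|f_{s+1}\|.$$
The LS solution on $\mathcal I$ is $x$, with residual norm $r$. Both $b$ and $f_1$ lie in $\mathcal S_{\mathcal I\cup\mathcal J}$, in which $f_1$ is normal to the hyperplane $\mathcal S_{\mathcal J}$. So
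$$r_{\mathcal J}=\frac{|f_1^Tb|}{\|f_1\|}=\Big|\frac\mu{\sqrt{1+p}}-\frac{rp}{1+p}\Big|,$$
which equals $r$ at
$$r_*=\frac{\mu\sqrt{1+p}}{1+2p}.$$

A support that omits some $j\in\mathcal K$ has residual norm at least
$$\frac{|f_j^Tb|}{\|f_j\|}\ge\frac\mu{\eta\sqrt{1+q}}-r.$$
A support $\mathcal K\cup\{j\}$ with $j>s+1$ has residual norm $\operatorname{dist}(b,\mathcal S_{\mathcal K})$, which exceeds $r$ because $x_1\ne0$. Thus, for small $\eta$, the unique LS optimum is $\mathcal I$ when $r$ is slightly below $r_*$, and $\mathcal J$ when $r$ is slightly above $r_*$.

*The TLS problem.* At $r=r_*$, the LS solution $y$ on $\mathcal J$ satisfies $Ay=b-r_*f_1/\|f_1\|$. Since $A^{-1}f_j$ is column $j$ of $H$, we find
$$y_{s+1}=-\eta\mu,\qquad y_j=x_j+\frac{2\eta\mu\sqrt{pq}}{1+2p}\quad(j\in\mathcal K).$$
For fixed $x$, we have $\|y\|^2\to\|x\|^2-\mu^2$. Lemma 1 and (15) then give $t_{\mathcal I}<t_{\mathcal J}$ for small $\eta$. This persists when $r$ is increased slightly, and then the problems disagree.

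If $q>0$ and only $\mu$ is prescribed, take instead $x_j=\eta^{-2}$ on $\mathcal K$. Now $\|y\|^2-\|x\|^2\to\infty$, while $r_*/\sigma_s$ stays bounded. Lemma 1 gives $t_{\mathcal J}<t_{\mathcal I}$ for small $\eta$. After a slight decrease of $r$, the support $\mathcal I$ is the unique LS optimum and is not TLS optimal.

*The parameters.* By (15), in both variants $r/(\sigma_s\mu)$ can be made smaller than any number exceeding
$$F=\frac1{1+2p}\sqrt{\frac{(1+p)(1+p+q)}{1+q}}.$$
Likewise, $r/(\sigma_{2s}\mu)$ can be made smaller than any number exceeding $(1+p)/(1+2p)$. Taking $q=1$ and $p$ large proves (b).

For (c), take $p=q=(\tau^{-2}-1)/2$. The spans of $s$ columns are hyperplanes with normals $f_j$. Any two normals have cosine $p/(1+p)=\cos\theta$, so $\theta_s=\theta$. Moreover, $F=\tau$.

For (a), we impose
$$1+2p+(s-1)q=\tau^{-2}.\tag{16}$$
Then $(I+vv^T)^{-1}$ has its eigenvalues in $[\tau^2,1]$, and $\theta_s\ge\theta$ by Lemma 7. Put $u=1/\sqrt s$ and $\ell=1+\sqrt s$. We must obtain $F/\psi_s(\theta)<1+3u/2$.

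If $\tau^{-2}\le\ell$, take $q=0$. Then $F=1/(1+\cos\theta)$ and
$$F/\psi_s(\theta)\le\sqrt{1+u+u^2}<1+u.$$
When $\theta<\pi/2$, a small $q>0$ works as well, by continuity.

If $\tau^{-2}>\ell$, take
$$1+q=\frac{\tau^{-2}+s-1}{\ell+s-1},\qquad1+2p=\ell(1+q).$$
Then (16) holds and $p>q>0$. The arithmetic–geometric mean inequality gives $F\le(1+1/\ell)/(2\sqrt{1+q})$. Using $1+\cos\theta=2/(1+\tau^2)$, we get
$$\frac F{\psi_s(\theta)}\le\frac{1+1/\ell}{1+\tau^2}\sqrt{\frac{\ell+s-1}s\cdot\frac{\tau^{-2}+s}{\tau^{-2}+s-1}}.$$
The last fraction under the root is at most $1+\tau^2$. Hence
$$\frac F{\psi_s(\theta)}\le\Big(1+\frac1\ell\Big)\sqrt{1+u}=\frac{1+2u}{\sqrt{1+u}}<1+\frac{3u}2.\qquad■$$

Part (c) shows that Theorem 5(c) is within a factor $1+\sqrt{2/s}$ of the best bound when $n=s+1$. It also shows that the gain $\sqrt s$ is impossible for that value of $n$, so Theorem 5(a) needs an assumption on the number of columns.

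The matrices above have columns of very different lengths. The next result keeps all the quantities in (4) under control, at the price of an absolute constant. By (6), it matches Corollary 6.

**Theorem 9.** *Let $s\ge2$, $n\ge2s$, $0<\beta\le1/\sqrt s$, $\bar\sigma\ge3\sigma>0$ and $B>0$. There are a nonsingular $A\in\mathbb R^{n\times n}$, a vector $b$ and a support $\mathcal I$ with*
$$\sigma_s\ge\sigma,\quad\bar\sigma_s\le\bar\sigma,\quad\theta_s\ge\theta,\quad\|b\|=B,\quad\mu\ge\beta\|x\|>0,$$
*for which the two problems disagree and*
$$\frac r{\|Ax\|}\le17\,\beta\,\frac\sigma{\bar\sigma}\min\{1,\tau\sqrt s\}.$$

*Proof:* Put $k=\lfloor s/2\rfloor$, $M=s+k$, $\mathcal I=\{1,\dots,s\}$ and $\mathcal K=\{k+1,\dots,s\}$. Let $v$ be the indicator vector of $\{1,\dots,M\}$, and set
$$G=I-(1-\tau^2)vv^T/M,\qquad A=G^{1/2}D.$$
Here $D$ is diagonal, equal to $\bar\sigma$ on $\mathcal K$ and to $3\sigma$ elsewhere. The principal submatrices of $G$ of order $s$ have eigenvalues in $[k/M,1]\subset[1/4,1]$. Hence $\sigma_s\ge3\sigma/2$ and $\bar\sigma_s\le\bar\sigma$. Lemma 7 gives $\theta_s\ge\theta$.

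Let $x$ equal $1$ on $\{1,\dots,k\}$, and a constant at least $1$ on $\mathcal K$, chosen so that $\|x\|=1/\beta$. Since $|\mathcal K|\ge k$,
$$\|Ax\|\ge\tfrac12\bar\sigma\|x_{\mathcal K}\|\ge\frac{\bar\sigma}{\beta\sqrt8}.\tag{17}$$

*A competing support.* We find $e\perp\mathcal S_{\mathcal I}$ with
$$\|e\|\le6\sigma\min\{1,\tau\sqrt s\}\tag{18}$$
such that $\mathcal I$ is not the unique LS optimum for $Ax+e$.

If $s\tau^2>1$, take $e=a_n$. This column has norm $3\sigma$ and is orthogonal to the others, since $n>M$. Exchanging the indices $1$ and $n$ gives a residual norm at most $\|a_1\|\le\|e\|$.

If $s\tau^2\le1$, then $\tau^2\le1/2$. Define $\xi$ by $k(\xi-1)=M\tau^2/(1-\tau^2)$, so that $\xi\le5$ and $k(\xi-1)\le3s\tau^2$. Let $g$ equal $1$ on $\mathcal I$, $\xi$ on $\{s+1,\dots,M\}$ and $0$ elsewhere. Put $h=3\sigma D^{-1}g$. Since $Gg=g-v$, we have $Ah\perp\mathcal S_{\mathcal I}$ and
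$$\|Ah\|^2=9\sigma^2\xi k(\xi-1)\le135\,\sigma^2s\tau^2.$$
Take $e=-Ah/2$, which satisfies (18). The vector $x-h$ vanishes outside the support $\{k+1,\dots,M\}$, and its residual for $Ax+e$ has norm $\|e\|$.

*From a tie to disagreement.* Let $\varrho_0\in(0,1]$ be the smallest $\varrho\ge0$ for which $\mathcal I$ is not the unique LS optimum for $Ax+\varrho e$. At $\varrho_0$, it ties with another support, whose LS solution is some $y\ne x$. The function
$$\varrho\mapsto\|Ax+\varrho e-Ay\|^2-\|\varrho e\|^2$$
is affine, positive at $0$ and zero at $\varrho_0$. So $\mathcal I$ is not LS optimal for $\varrho>\varrho_0$.

Let $b$ be $Ax+\varrho e$ rescaled to norm $B$, and rescale $x$ accordingly. This changes neither the LS optimal supports nor the ratios $\mu/\|x\|$ and $r/\|Ax\|$. Since $6\sqrt8<17$, the required bound follows from (17) and (18) for all $\varrho$ near $\varrho_0$.

Consider the TLS problem at $\varrho_0$. If $\mathcal I$ is its unique optimum, a slight increase of $\varrho$ gives disagreement. If $\mathcal I$ is not optimal, a slight decrease does. There remains the case $t_{\mathcal T}=t_{\mathcal I}>0$ for some support $\mathcal T\ne\mathcal I$, which we reduce to the second case.

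The matrix $W=A_{\mathcal I}^TA_{\mathcal I}$ has nonpositive off-diagonal elements. By the Perron–Frobenius theorem, it has a nonnegative eigenvector $u$ for its smallest eigenvalue. Viewing $x$ in $\mathbb R^s$, we have $b^TA_{\mathcal I}u=x^TWu>0$. So $(u,0)$ is not a right singular vector of $[A_{\mathcal I}\ b]$, and therefore $t_{\mathcal I}<\sigma_{\min}(A_{\mathcal I})$.

A positive definite matrix with nonpositive off-diagonal elements has a nonnegative inverse. Hence (7) gives, elementwise,
$$\hat x=x+t_{\mathcal I}^2(W-t_{\mathcal I}^2I)^{-1}x>0.$$
A right singular vector of $[A_{\mathcal T}\ b]$ for $t_{\mathcal T}$ must then have a nonzero element on $\mathcal T\setminus\mathcal I$. Otherwise it would give a singular vector for $t_{\mathcal I}$ with a zero element.

Multiply all columns outside $\mathcal I$ by $2/3$, and the corresponding elements of this vector by $3/2$. Its image is unchanged and its norm increases, so $t_{\mathcal T}$ decreases strictly. The subspaces and $t_{\mathcal I}$ are unchanged, and we still have $\sigma_s\ge\sigma$ and $\bar\sigma_s\le\bar\sigma$. Now $\mathcal I$ is not TLS optimal at $\varrho_0$, which is the second case. ■

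## 4. Conclusions

For $n\ge2s$ and $\sigma_{2s}>0$, a residual norm below $\psi_s(\theta_s)\sigma_s\mu$ certifies a support as the unique optimum of both sparse LS and sparse TLS. For $s\ge2$, this is the worst-case threshold up to a factor $1+3/(2\sqrt s)$, uniformly in the angle and in the LS coefficients. If only $\sigma_{2s}$ is used, the threshold is exactly $\sigma_{2s}\mu/2$. We have not determined the exact angle-dependent threshold for fixed $s$, nor its order for $s+1<n<2s$. Like those of [2], our conditions involve matrix constants that are in general hard to compute.
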